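# How Many Classes Does Deep Feature Learning Need? A Label Granularity Threshold for Boolean Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask why pretraining can require far more classes than the downstream task has. We model the features of an input as the $m$ gates of an unknown Boolean circuit of bounded fan-in and *arbitrary depth*. Each example carries *one* of $K$ class labels, drawn from probabilities that depend on the gates. We prove two results.

1) Suppose $K\le m^{1-\gamma}$ for a constant $\gamma>0$. For *every* label function that applies a Lipschitz map to $K$ linear scores, with polynomial bounds on both, polynomial-time learning is impossible in the worst case. This assumes nonuniformly secure one-way functions.

2) Suppose the class probabilities are an *unknown*, well-conditioned affine function of the gates, which is possible once $K=m+1$. Then every such circuit is learnable in polynomial time under *every* input distribution. The learned representation rejects at most an $\varepsilon$ fraction of inputs. On all other inputs, each gate is computed without error by a linear probe.

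The second result extends to hierarchical softmax with constant logits on an unknown balanced taxonomy that has a node for every gate. It also extends to well-conditioned flat softmax with sufficiently small inverse-polynomial logits. For flat softmax with constant logits, good conditioning is not enough for statistical query learners, while a Gaussian head with $m^{O(L)}$ classes is enough for constant accuracy at depth $L$.

## 1 Introduction

Image classifiers are routinely pretrained on tens of thousands of classes and then used on tasks with only a few. Hong et al. (2023) asked why the pretraining label space should be so much larger than the target one. In their experiments, the leaf labels of ImageNet21k transfer better than each coarser level that they tested. They also proved a separation for a two-layer network on data built from orthogonal features. Coarse labels lead SGD to neglect rare features, and the network then fails on hard test samples of a kind absent from training.

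That analysis leaves three questions open. Could a better algorithm succeed with coarse labels? Do fine labels help when features are computed from other features, over many layers? What determines how many classes are needed?

We study these questions in a distribution-free model. The features are the gates of a circuit, and the target is one of the gates. The learner sees inputs and class IDs. It is told neither the circuit nor what any class means. Our answer can be summarized as follows.

> For worst-case circuits of bounded fan-in, the granularity needed for efficient learning is set by the number of *features behind the target*. Polynomially fewer classes than features leave the problem cryptographically hard. About one class per feature is enough, at any depth, if the class probabilities determine the features linearly and stably.

Our contributions are the following.

- (*Coarse labels*) For every regular head (Definition 4.2) with $K\le m^{1-\gamma}$ classes, we prove cryptographic hardness for all polynomial-time learners. The training and test distributions are the same (Theorem 4.1).
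- (*Fine labels*) We give a polynomial-time, layerwise algorithm for circuits whose gates are *visible*. Roughly, a gate is visible if it is a ratio of two unknown, bounded linear combinations of class probabilities, with a denominator bounded below. The cost is polynomial in the depth (Theorem 4.2).
- (*Label functions*) We verify visibility for mixture heads, taxonomies and weak softmax heads, under the conditions in Section 5. For taxonomies, removing only the leaf level can turn a polynomial-time problem into a cryptographically hard one.

The algorithm is a layerwise procedure with a rejection step. We make no claim about end-to-end SGD.

## 2 Related Work

### 2.1 Theoretical work

The separation of Hong et al. (2023, 2024) concerns one training algorithm, one layer of features and one family of distributions. Our lower bound covers all efficient algorithms, and our upper bound covers all depths and input distributions.

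Intermediate supervision is known to make circuits learnable. Rivest and Sloan (1988) teach a circuit one gate at a time, and obtain a predictor that is either correct or abstains. Wies et al. (2023) train on sequences of intermediate results. In both works the learner observes the intermediate values.

The closest work is by Daniely (2026), who shows that layerwise SGD learns label hierarchies of polynomial depth. In his "brain dump" model, the gates of a bounded fan-in circuit are hidden, and each label is a random signed majority of gates *in one layer*. Every example comes with the exact value of *every* label, and he leaves supervision by a single positive label to future work. In our setting an example has one random label, and every class may depend on all layers at once. There need not be an easy class from which to start. Daniely uses a more standard architecture and allows polynomial threshold labels, so neither result contains the other.

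Other guarantees for deep models use ordinary labels but require special distributions or correlation structure (Malach and Shalev-Shwartz, 2019; Abbe et al., 2021; Ren et al., 2026). Visibility resembles the assumption of Saunshi et al. (2021) that a task is linear in next-word probabilities. They assume that pretraining reaches low loss, whereas we prove that the features can be found efficiently. Boix-Adserà (2024) uses linear representations for distillation, with direct access to the teacher's representation.

Our proof draws on three existing ideas.

- The inner training loop is low-degree multicalibration (Hébert-Johnson et al., 2018; Gopalan et al., 2022). Gollakota et al. (2023) use related conditions to learn single-index models.
- Rejection by leverage comes from outlier removal (Blum et al., 1998) and "knows what it knows" regression (Li et al., 2011).
- Restoring a signal after each gate goes back to von Neumann (1956).

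What we add is a way to restore signals without knowing which directions of the representation carry them.

### 2.2 Experimental work

Large label spaces are used successfully by Mahajan et al. (2018) and Ridnik et al. (2021). Hong et al. (2023) find on iNaturalist that the number of classes is not the only factor: the hierarchy must be meaningful and aligned with the target. Visibility is one precise form of this requirement. The present paper contains no experiments.

## 3 Problem Formulation and Intuition

### 3.1 Notations and methodology

An input $x\in\{\pm1\}^n$ is drawn from an arbitrary distribution $\mathcal D$. Its source label $y\in[K]$ has conditional law $p(x)$, a vector in the probability simplex $\Delta$. We write $e_y$ for the one-hot vector of $y$.

The learner is given a *floor* $\alpha\in[0,1/K]$ such that $p(x)$ always lies in
$$\Delta_\alpha=\{q\in\Delta: q_c\ge\alpha\text{ for all }c\}.$$
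The choice $\alpha=0$ is always allowed.

Pretraining uses independent source examples $(x,y)$. It returns a representation $q:\{\pm1\}^n\to\Delta_\alpha$ and a set $S$ of accepted inputs. We then fit a linear probe on $q$ using target examples. Rejected inputs count as errors in the target error.

### 3.2 Why should more classes make deeper features learnable?

Suppose the target is to decide whether a mushroom is poisonous. The answer depends on its gills and cap, which are recognized from textures and contours, which are in turn computed from pixels. The binary label shows only the end of this computation.

A species label can be influenced by every stage. The vector $p(x)$ gives $K-1$ measurements of the $m$ features. When $K\ll m$, the effects of different features can cancel in all the measurements. When $K>m$, the measurements can determine every feature.

Using this information is difficult, because the learner sees one draw from $p(x)$ and never $p(x)$ itself. A natural plan is to predict the label from $x$, predict it again from $x$ and the first prediction, and continue. Each round should expose one more layer of features. However, a direct analysis multiplies the error by some factor in each round, which is exponential in the depth. Rounding the features to $\pm1$ might stop this growth, but the learner does not know where in its prediction the features lie.

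Two observations resolve this.

First, the cubic $\sigma(t)=(3t-t^3)/2$ fixes $\pm1$ and has zero derivative there. It turns an error $\eta$ into $O(\eta^2)$. A learner that fits all low-degree polynomials of its last prediction has access to $\sigma$ in every direction, including the unknown correct ones.

Second, squaring helps only if the error is small on every input. After rejecting the few inputs whose leverage exceeds a threshold $\Lambda$, a root-mean-square bound becomes a pointwise bound at the cost of a factor $\sqrt\Lambda$.

One round therefore maps the error $\eta$ to roughly $\sqrt\Lambda\,\eta^2$. For $\eta\ll\Lambda^{-1/2}$, the error never grows.

## 4 Theory of Label Granularity

### 4.1 Source data distribution

Throughout, $k$ is a fixed constant.

**Definition 4.1** (Feature circuit). A *feature circuit* is a sequence of gates $h_1,\dots,h_m:\{\pm1\}^n\to\{\pm1\}$. Each gate is an arbitrary Boolean function of at most $k$ *parents*, which are input coordinates or earlier gates. Input coordinates have depth $0$, and a gate is one deeper than its deepest parent. We write $h=(h_1,\dots,h_m)$.

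**Definition 4.2** (Regular head). An *$M$-regular head* consists of a matrix $A\in[-M,M]^{K\times m}$ and a map $H$ from $\{Az:z\in\{\pm1\}^m\}$ to $\Delta$ such that
$$\|H(a)-H(a')\|_1\le M\|a-a'\|_\infty.$$
It generates labels by $p(x)=H(Ah(x))$.

Softmax, for example, satisfies this inequality with $M=2$. The positive result does not need a head. It uses only the following condition on $p$.

**Definition 4.3** (Visible feature). A gate $h_j$ is *$(B,V,\xi)$-visible* if there are vectors $u_j\in[-B,B]^K$ and $v_j\in[-V,V]^K$ such that $\langle v_j,q\rangle\ge1$ for all $q\in\Delta_\alpha$, and
$$\mathbb E_{x\sim\mathcal D}\big(\langle u_j,p(x)\rangle-h_j(x)\langle v_j,p(x)\rangle\big)^2\le\xi^2 .$$

The definition forces $V\ge1$. With $v_j=\mathbf 1$, it says that the feature is a linear combination of class probabilities. Other choices allow the feature to act only within a superclass. The learner does not know $u_j$ or $v_j$.

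### 4.2 Target data distribution

Target inputs are drawn from the same distribution $\mathcal D$. The target label $f(x)$ is one of the gates.

### 4.3 Learner

The learner builds a deep network in $L$ stages. Within a stage, it appends residual blocks that are polynomial in the input, the previous stage's output and the current prediction. The weights of each block come from one minibatch gradient step on the squared loss. The stage ends by rejecting inputs of high leverage. Appendix A gives the details.

### 4.4 Main results

**Theorem 4.1** (Coarse labels). *Assume that there are one-way functions secure against polynomial-size circuits. Fix $\gamma\in(0,1)$. For each $m$, fix any $\mathrm{poly}(m)$-regular head with $K\le m^{1-\gamma}$ classes.*

*No $\mathrm{poly}(m)$-time learner achieves expected target accuracy $1/2+1/\mathrm{poly}(m)$ for all $m$-gate circuits of fan-in two on $n\le m$ uniform input bits. This holds even if the learner knows the head and sees both $y$ and $f(x)$ on every example.*

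The proof is in Appendix B. It shows that any head with few classes leaves room to hide a large computation.

**Theorem 4.2** (Fine labels). *Given $n,K,L,B,V,\alpha$ and $\varepsilon,\delta\in(0,1)$, let*
$$\xi_0=\frac{\varepsilon}{100k^2\,V^{6k+2}\,LK(1+n+K)^{3k}} .$$
*The learner uses $\mathrm{poly}(n,K,L,B,V,1/\varepsilon,1/\delta)$ source examples and arithmetic operations. It outputs $(q,S)$, which can be evaluated within the same bound. With probability at least $1-\delta$:*

1. *$\mathcal D(S)\ge1-\varepsilon$.*
2. *For every feature circuit of depth at most $L$ whose gates are all $(B,V,\xi_0)$-visible,*
$$h_j(x)\,\langle u_j,q(x)\rangle\ge\tfrac12\qquad\text{for every gate }j\text{ and every }x\in S .$$

*If $f$ is a gate of such a circuit, a perceptron probe trained on $N_{\rm tgt}$ target examples has expected error at most $\varepsilon+\delta+4B^2K/N_{\rm tgt}$.*

The proof is in Appendix C. The exponent of the polynomial depends only on $k$.

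Part 2 includes inputs that have probability zero under $\mathcal D$. A hard test sample may be rejected, but if it is accepted, all of its features are represented correctly. Suppose in addition that $B\ge1$ and that the target label is a known function $\pi(y)$ of the class. We can then take $u=\pi$ and $v=\mathbf 1$ for the target gate. The classifier $\operatorname{sign}\langle\pi,q(x)\rangle$ needs no target data and never errs on $S$.

*Remark.* The labels may also be drawn once for each input and then held fixed. The sample has the same law until an input repeats. With $N_{\rm src}$ examples, the failure probability therefore grows by at most $N_{\rm src}^2\max_x\mathcal D(x)$.

## 5 Results for Specific Label Functions

The proofs for this section are in Appendix D.

### 5.1 Mixture heads

Suppose an annotator inspects a random feature and names a class from a distribution that depends on the feature and its value. Then $p$ is affine in $h$.

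**Corollary 5.1.** *Let $p(x)=A\,(1,h(x))$, where $A\in\mathbb R^{K\times(m+1)}$ is unknown and $\|Az\|\ge\|z\|/B$ for all $z$. Then every gate is $(B,1,0)$-visible, so Theorem 4.2 applies for every $\varepsilon$. This remains true if the classes are split further by any rule, which may depend on $x$. Such heads exist with $K=m+1$ and $B=4m$.*

Together with Theorem 4.1, this places the threshold for mixture heads between $m^{1-\gamma}$ and $m+1$, for every constant $\gamma>0$. After splitting, the individual class probabilities need not even be efficiently computable. The learner recovers the features without having to learn $p$.

### 5.2 Taxonomies

A *taxonomy* is a binary tree whose $K$ leaves are the classes. Each internal node $\nu$ carries a gate $h_\nu$, and every gate is carried by some node. The annotator walks down from the root, turning right at $\nu$ with probability $(1+\theta_\nu h_\nu(x))/2$. This is a hierarchical softmax (Morin and Bengio, 2005). The tree need not be related to the order in which the gates are computed.

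**Corollary 5.2.**

1. *Suppose that all $\theta_\nu\ge\theta>0$ and all leaf probabilities are at least $\alpha>0$. Then every gate is $(1/(\alpha\theta),1/\alpha,0)$-visible. In particular, if the tree has height $O(\log K)$ and the $\theta_\nu$ are bounded away from $0$ and $1$, leaf labels give polynomial-time learning without knowledge of the tree.*
2. *Under the cryptographic assumption of Theorem 4.1, there is a family of circuits on complete taxonomies, with all $\theta_\nu=1/2$, for which no level above the leaves gives polynomial-time learning.*

### 5.3 Flat softmax heads

For flat softmax, the answer depends on the size of the logits. A *statistical query* of tolerance $\zeta$ returns $\mathbb E\,\phi(x,y)$ to within $\zeta$, for a chosen function $\phi$ with values in $[-1,1]$.

**Theorem 5.3.**

1. (Weak logits) *Let $p=\operatorname{softmax}(\beta Ah)$ with $\beta>0$ and unknown $A\in[-1,1]^{K\times m}$. Let $\bar A$ be $A$ with its columns centered, and suppose $\|\bar Az\|\ge\|z\|/\kappa$ for all $z$. Then every gate is $(K\kappa/\beta,\,1,\,K\kappa m^2\beta)$-visible. Thus Theorem 4.2 applies if $\beta\le\xi_0/(K\kappa m^2)$, at a cost polynomial in $1/\beta$.*

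2. (Constant logits, worst-case head) *For even $n$, there is a softmax head with $m=3n$, $K=4n$, bounded logits, and centered orthogonal columns of norm $\Theta(1)$, for which the following holds. There is a distribution over fan-in-two circuits such that, on uniform inputs, any algorithm making $Q$ statistical queries of tolerance $\zeta$ to the source data can be forced to output a representation with*
$$\mathbb E\,\big\|\mathbb E_x[f(x)q(x)]\big\|^2\le Q\zeta^{-2}2^{-n/2}+2^{-n}.$$
*Here $q$ may be any map into a Euclidean unit ball.*

3. (Constant logits, random head) *Fix $\mathcal D$, $\varepsilon\in(0,1)$ and a circuit of depth $L$. Let $p=\operatorname{softmax}(Ah/\sqrt m)$, where $A$ is unknown and has independent standard Gaussian entries. There is a constant $C=C(k)$ such that if $K\ge(2m)^{CL}/\varepsilon^3$, a $\mathrm{poly}(n,K)$-time learner outputs $q$ with the following property. With probability at least $0.9$, every gate is within $\varepsilon$ in $L^2(\mathcal D)$ of a linear function of $q$.*

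Part 2 shows that, for statistical query learners, the restriction on $\beta$ in part 1 cannot simply be dropped. The number of classes in part 3 is polynomial only at constant depth, and is quasi-polynomial at logarithmic depth.

## 6 Conclusion

In our model, label granularity decides whether deep features can be learned efficiently. Regular heads with polynomially fewer classes than gates can hide a cryptographic computation. Labels that make every gate visible, which takes only $m+1$ classes, allow learning at any depth and under any input distribution.

The results have limits. The gates are Boolean and have bounded fan-in, and the polynomials in Theorem 4.2 have large degree. The hard circuits in Theorem 4.1 are chosen with knowledge of the head. We also do not know whether polynomially many classes suffice at every depth for the Gaussian head of Theorem 5.3.

# Appendix

## A Problem Setup

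### A.1 Training algorithm

Let $q_0\equiv\mathbf 1/K$ and $S_0=\{\pm1\}^n$. Let $\Pi$ be Euclidean projection onto $\Delta_\alpha$. In stage $t=1,\dots,L$, define
$$z(x)=\frac{(1,x,q_{t-1}(x))}{\sqrt{n+2}},\qquad \Psi(x,w)=z(x)^{\otimes3k}\otimes w\in\mathbb R^r\quad(w\in\mathbb R^K).$$
The map $\Psi$ is linear in $w$, and $\|\Psi(x,w)\|\le\|w\|$.

Write $\mathbb E_t[F]=\mathbb E[\mathbb 1\{x\in S_{t-1}\}F]$. A hat denotes the corresponding average over $N$ fresh examples. The stage has three steps.

1. Set $q\equiv\mathbf 1/K$.
2. Repeat the following at most $\lceil\tau^{-2}\rceil$ times. Estimate
$$\Gamma=\mathbb E_t\big[\Psi(x,e_y-q(x))\,\Psi(x,q(x))^\top\big].$$
If $\|\hat\Gamma\|_F\le2\tau$, exit the loop. Otherwise append the block
$$q(x)\leftarrow\Pi\big(q(x)+\tfrac12d(x)\big),\qquad d_c(x)=\Psi(x,e_c)^\top\hat\Gamma\,\Psi(x,q(x)).$$
3. Set $q_t=q$ and $\psi(x)=\Psi(x,q_t(x))$. Estimate $\Sigma=\mathbb E_t[\psi\psi^\top]$, and let
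$$S_t=\{x\in S_{t-1}:\ \psi(x)^\top(\hat\Sigma+\tau I)^{-1}\psi(x)\le\Lambda\}.$$

The output is $(q_L,S_L)$.

### A.2 Parameter choices

We set
$$r=K(1+n+K)^{3k},\qquad \Lambda=\frac{rL}{\varepsilon},\qquad \eta=\frac1{10kV^{3k+1}\sqrt\Lambda},$$
$$\rho=(B+V)\sqrt{K(n+2)},\qquad C_0=4^k\rho^{3k+1},\qquad \tau=\frac{\eta^4}{8C_0^2},\qquad N=\Big\lceil\frac{6L}{\delta\tau^4}\Big\rceil .$$
Note that $\xi_0=\eta^2$. The network has at most $L\lceil\tau^{-2}\rceil$ blocks, each of polynomial size. The bounds on examples and operations in Theorem 4.2 follow.

## B Coarse-grained Labels

### B.1 Main result

*Proof of Theorem 4.1.* The assumption gives a pseudorandom function family (Håstad et al., 1999; Goldreich et al., 1986). That is, there are an integer $a\ge1$ and keyed functions $f:\{\pm1\}^n\to\{\pm1\}$ with two properties. Each function has a fan-in-two circuit with at most $n^a$ gates. For a random key, no polynomial-size oracle circuit distinguishes $f$ from a uniformly random function with non-negligible advantage.

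Such a family cannot be learned from uniform examples $(x,f(x))$ (Valiant, 1984). Indeed, a fresh test point is new except with probability $\mathrm{poly}(n)2^{-n}$, so a random function cannot be predicted with non-negligible advantage. A successful learner would therefore be a distinguisher.

Take $n=\lfloor m^{\gamma/(2a)}\rfloor$ and $s=\lfloor m^{\gamma/2}\rfloor\ge n^a$. With $b=\lfloor m/s\rfloor$, we have $\lfloor(b-1)/K\rfloor\ge m^{\gamma/2}-3$. By Lemma B.1, every member of the family is a gate of an $m$-gate circuit for which
$$\|p(x)-p^\circ\|_1\le\mathrm{poly}(m)\,2^{-m^{\gamma/2}}\qquad\text{for all }x.$$
Here $p^\circ$ does not depend on the key.

Given examples $(x,f(x))$, attach independent labels drawn from $p^\circ$, which is hardwired to exponential precision. For polynomially many examples, the result is within negligible total variation distance of the learner's true input. Since $m=\mathrm{poly}(n)$, a learner as in the theorem would learn the pseudorandom family. ∎

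### B.2 Lemma

**Lemma B.1** (Hiding a circuit). *Fix an $M$-regular head and $1\le s\le m$, and let $b=\lfloor m/s\rfloor$. There is $p^\circ\in\Delta$ with the following property. Every function computed by a fan-in-two circuit with at most $s$ gates is a gate of a fan-in-two circuit with $m$ gates for which*
$$\|p(x)-p^\circ\|_1\le2M^2m\,2^{-\lfloor(b-1)/K\rfloor}\qquad\text{for all }x .$$

*Proof.* Take consecutive blocks $I_1,\dots,I_s\subseteq[m]$ of size $b$. Let $A_i$ consist of the columns of $A$ in $I_i$, and let $R=2^{\lfloor(b-1)/K\rfloor}$.

The $2^b$ vectors $A_iz$, for $z\in\{\pm1\}^{I_i}$, lie in $[-Mb,Mb]^K$. Divide this cube into $R^K<2^b$ equal subcubes. By the pigeonhole principle, there are $z_i^+\ne z_i^-$ with
$$\|A_i(z_i^+-z_i^-)\|_\infty\le 2Mb/R.$$
Choose a coordinate $j_i$ at which they differ, and name the two vectors so that $z_i^\pm$ equals $\pm1$ there.

Let $w_1,\dots,w_s$ be the gates of the given circuit, padded if necessary. On block $I_i$, let the new gates take the values $z_i^+$ when $w_i(x)=1$ and $z_i^-$ otherwise. Set all remaining gates to $1$.

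Gate $j_i$ then equals $w_i$. Every gate in $I_i$ is a function of $w_i$, and hence of the two parents of $w_i$. These parents are inputs or gates $j_{i'}$ with $i'<i$, so the new circuit has fan-in two.

Let $h^\circ$ equal $z_i^+$ on each block and $1$ elsewhere, and put $p^\circ=H(Ah^\circ)$. Then $\|A(h(x)-h^\circ)\|_\infty\le2Mbs/R\le 2Mm/R$. The Lipschitz bound on $H$ completes the proof. ∎

## C Fine-grained Labels

### C.1 Main result

*Proof of Theorem 4.2.* We work on the event of Lemma C.1, which does not refer to any circuit. By Lemma C.2, each stage rejects mass at most $r/\Lambda=\varepsilon/L$. This proves part 1.

For part 2, fix a circuit and vectors $u_j,v_j$ witnessing visibility. We show by induction on $t$ that
$$\left|\frac{\langle u_j,q_t(x)\rangle}{\langle v_j,q_t(x)\rangle}-h_j(x)\right|\le\eta\qquad\text{for all }x\in S_t\text{ and all gates }j\text{ of depth at most }t. \tag{1}$$

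**Base case.** No gate has depth $0$, so there is nothing to prove at $t=0$.

**Inductive step.** Assume (1) at $t-1$, and let gate $j$ have depth at most $t$. By adding input coordinates that the gate ignores, we may assume that it has exactly $k$ parents. Write the multilinear extension of its Boolean function as
$$g(s)=\sum_{I\subseteq[k]}\hat g(I)\prod_{i\in I}s_i,\qquad|\hat g(I)|\le1 .$$

*1. Approximating the gate.* If the $i$-th parent is a gate $j'$, put
$$a_i(x)=\langle u_{j'},q_{t-1}(x)\rangle,\qquad b_i(x)=\langle v_{j'},q_{t-1}(x)\rangle.$$
If it is an input coordinate, let $a_i$ be that coordinate and let $b_i=1$. In both cases $1\le b_i\le V$, and $a_i,b_i$ are linear forms in $z(x)$ of norm at most $\rho$.

On $S_{t-1}$, each ratio $a_i/b_i$ is within $\eta$ of the corresponding parent. Define
$$P=g\big(\sigma(a_1/b_1),\dots,\sigma(a_k/b_k)\big),\qquad W=\prod_{i=1}^kb_i^3\in[1,V^{3k}].$$
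Lemma C.3 gives
$$|P(x)-h_j(x)|\le4k\eta^2\qquad\text{for all }x\in S_{t-1}. \tag{2}$$

*2. Clearing denominators.* We have
$$WP=\sum_{I}\hat g(I)\prod_{i\in I}\frac{3a_ib_i^2-a_i^3}{2}\prod_{i\notin I}b_i^3 .$$
Thus $W\langle u_j,w\rangle-WP\langle v_j,w\rangle$ is a linear combination of products of $3k$ linear forms in $z$ and one linear form in $w$. Every form has norm at most $\rho$. The absolute values of the coefficients sum to at most $1+\sum_I2^{|I|}=1+3^k\le4^k$. Hence there is $\omega\in\mathbb R^r$ with $\|\omega\|\le C_0$ such that, for all $x$ and $w$,
$$\langle\omega,\Psi(x,w)\rangle=W(x)\big(\langle u_j,w\rangle-P(x)\langle v_j,w\rangle\big). \tag{3}$$

*3. Evaluating at the true probabilities.* Put $w=p(x)$ in (3). Visibility, (2) and the triangle inequality give
$$\mu:=\big(\mathbb E_t\langle\omega,\Psi(x,p(x))\rangle^2\big)^{1/2}\le V^{3k}\big(\xi_0+4kV\eta^2\big)\le(4k+1)V^{3k+1}\eta^2 .$$

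*4. Evaluating at the learned probabilities.* Put $w=q_t(x)$ in (3), with $x\in S_t$. Since $W\ge1$ and $\langle v_j,q_t(x)\rangle\ge1$, Lemma C.2 gives
$$\left|\frac{\langle u_j,q_t(x)\rangle}{\langle v_j,q_t(x)\rangle}-P(x)\right|\le|\langle\omega,\psi(x)\rangle|\le\sqrt\Lambda\,\big(\mu+\sqrt{8\tau}\,C_0\big)=\sqrt\Lambda\,(\mu+\eta^2).$$
Combining this with (2), the left side of (1) is at most
$$(8k+2)V^{3k+1}\sqrt\Lambda\,\eta^2\le\eta .$$
This completes the induction. At $t=L$, (1) gives
$$h_j(x)\langle u_j,q_L(x)\rangle\ge(1-\eta)\langle v_j,q_L(x)\rangle\ge\tfrac12 ,$$
which is part 2.

**The probe.** Run the perceptron once through the target examples, skipping those outside $S$. On points of norm at most $1$ that a vector $u$ separates with margin $1/2$, it makes at most $4\|u\|^2$ mistakes (Novikoff, 1962). Here $\|u\|^2\le B^2K$.

Output the iterate held just before a uniformly random example. Each example is independent of the iterate that precedes it, so the expected mass of errors inside $S$ is at most $4B^2K/N_{\rm tgt}$. Rejection adds at most $\varepsilon$, and failure of pretraining adds at most $\delta$. ∎

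### C.2 Lemmas

**Lemma C.1** (The stages terminate). *With probability at least $1-\delta$, every stage ends with $\|\Gamma\|_F\le3\tau$ and $\|\hat\Sigma-\Sigma\|_F\le\tau$.*

*Proof.* Conditionally on the past, each estimate averages $N$ independent matrices of Frobenius norm at most $\sqrt2$. By Chebyshev's inequality, its error exceeds $\tau$ with probability at most $2/(N\tau^2)$. There are at most $3L\tau^{-2}$ estimates. With probability at least $1-\delta$, all of them are therefore accurate to within $\tau$.

On this event, consider the potential $U=\mathbb E_t\|p-q\|^2$, which starts at no more than $1$. At an update we have $\|\hat\Gamma\|_F>2\tau$. Since $\mathbb E[e_y\mid x]=p(x)$,
$$\mathbb E_t\langle p-q,d\rangle=\langle\Gamma,\hat\Gamma\rangle\ge\|\hat\Gamma\|_F^2-\tau\|\hat\Gamma\|_F\ge\tfrac12\|\hat\Gamma\|_F^2 .$$
Also $\|d(x)\|\le\|\hat\Gamma\|_F$. Because $p(x)\in\Delta_\alpha$, projection does not increase the distance to $p(x)$. The new potential is thus at most
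$$U-\tfrac12\|\hat\Gamma\|_F^2+\tfrac14\|\hat\Gamma\|_F^2<U-\tau^2 .$$
So there are fewer than $\tau^{-2}$ updates, and the loop exits with $\|\hat\Gamma\|_F\le2\tau$. Then $\|\Gamma\|_F\le3\tau$. ∎

**Lemma C.2** (Relations pass from $p$ to $q_t$). *On the event of Lemma C.1, $\mathcal D(S_{t-1}\setminus S_t)\le r/\Lambda$. Moreover, for every $\omega\in\mathbb R^r$, with $\mu^2=\mathbb E_t\langle\omega,\Psi(x,p(x))\rangle^2$,*
$$\mathbb E_t\langle\omega,\psi\rangle^2\le\mu^2+6\tau\|\omega\|^2, \tag{4}$$
$$\langle\omega,\psi(x)\rangle^2\le\Lambda\big(\mu^2+8\tau\|\omega\|^2\big)\qquad\text{for all }x\in S_t. \tag{5}$$

*Proof.* Let $\Sigma'=\hat\Sigma+\tau I$. It is positive definite, and $\Sigma\preceq\Sigma'\preceq\Sigma+2\tau I$. Hence
$$\mathbb E_t[\psi^\top\Sigma'^{-1}\psi]=\operatorname{tr}(\Sigma'^{-1}\Sigma)\le r,$$
and Markov's inequality bounds the rejected mass.

Let $F=\langle\omega,\psi\rangle$ and $F^*=\langle\omega,\Psi(x,p(x))\rangle$. Then
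$$\mathbb E_t[(F^*-F)F]=\omega^\top\Gamma\omega\ge-3\tau\|\omega\|^2 .$$
Using $F^*F\le\frac12(F^{*2}+F^2)$ gives (4).

For $x\in S_t$, the Cauchy–Schwarz inequality gives
$$F(x)^2\le(\omega^\top\Sigma'\omega)\big(\psi(x)^\top\Sigma'^{-1}\psi(x)\big)\le\Lambda\big(\mathbb E_tF^2+2\tau\|\omega\|^2\big).$$
Now (5) follows from (4). ∎

**Lemma C.3** (Restoration). *Let $g$ be the multilinear extension of a function $\{\pm1\}^k\to\{\pm1\}$. If $h\in\{\pm1\}^k$ and $|s_i-h_i|\le\eta\le1/(2k)$ for all $i$, then*
$$|g(\sigma(s_1),\dots,\sigma(s_k))-g(h)|\le4k\eta^2.$$

*Proof.* Since $h_i^2=1$, we have $\sigma(h_i+e)=h_i-\frac32h_ie^2-\frac12e^3$. Thus $|\sigma(s_i)-h_i|\le2\eta^2$.

The value $g(a)$ is the inner product of the truth table of $g$ with $\bigotimes_i\big(\frac{1+a_i}2,\frac{1-a_i}2\big)$. At $a=h$, each factor is a standard basis vector. Replacing $h_i$ by $\sigma(s_i)$ changes the factor by at most $2\eta^2$ in $\ell_1$. The tensor product therefore changes by at most $(1+2\eta^2)^k-1\le4k\eta^2$ in $\ell_1$. ∎

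## D Specific Label Functions

### D.1 Mixture heads

*Proof of Corollary 5.1.* Let $u_j$ be the row of the pseudoinverse $A^+$ that corresponds to $h_j$, and let $v_j=\mathbf 1$. Then $\langle u_j,p\rangle=h_j$ and $\|u_j\|_\infty\le B$. If a class is split, give each part the coefficient of the original class. This leaves $\langle u_j,p\rangle$ unchanged.

For the last claim, take $p_j=(1+h_j)/(2m)$ for $j\le m$, and give the remaining probability to class $m+1$. The inverse map is given by $1=\sum_cp_c$ and $h_j=2mp_j-\sum_cp_c$. Its operator norm is at most $2m+(m+1)\le4m$. ∎

### D.2 Taxonomies

*Proof of Corollary 5.2.* Let $\ell_\nu$ and $r_\nu$ be the indicator vectors of the leaves below the left and right children of $\nu$. By the definition of the walk,
$$\langle r_\nu-\ell_\nu,p\rangle=\theta_\nu h_\nu\,\langle r_\nu+\ell_\nu,p\rangle .$$
Take $u=(r_\nu-\ell_\nu)/(\alpha\theta_\nu)$ and $v=(r_\nu+\ell_\nu)/\alpha$. Then $\langle v,q\rangle\ge1$ on $\Delta_\alpha$, as required. If the height is $O(\log K)$ and all $\theta_\nu\le\bar\theta<1$, we may take
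$$\alpha=\big((1-\bar\theta)/2\big)^{O(\log K)}=1/\mathrm{poly}(K).$$

For part 2, place the gates of a pseudorandom function on the $K/2$ lowest internal nodes. Let the root also carry the output gate $f$, and let all other nodes carry a constant gate. A label above the leaf level can then be sampled from $f(x)$ alone. A learner for such labels would learn the pseudorandom family, which is ruled out in Appendix B. ∎

### D.3 Flat softmax heads

*Proof of Theorem 5.3, part 1.* Let $\ell=\beta Ah(x)$, so $\|\ell\|_\infty\le\beta m$, and let $\pi(s)=\operatorname{softmax}(s\ell)$. Then $\pi'(0)=\beta\bar Ah/K$ and
$$\pi_c''(s)=\pi_c(s)\big((\ell_c-\mathbb E_{\pi(s)}\ell)^2-\operatorname{Var}_{\pi(s)}\ell\big).$$
Hence $\|\pi''(s)\|_1\le2\beta^2m^2$, and Taylor's theorem gives
$$\|p-\mathbf 1/K-\beta\bar Ah/K\|_1\le\beta^2m^2.$$

Let $u_j$ be $K/\beta$ times the $j$-th row of $\bar A^+$, and let $v_j=\mathbf 1$. This $u_j$ is orthogonal to $\mathbf 1$, and $\|u_j\|_\infty\le K\kappa/\beta$. Therefore $|\langle u_j,p\rangle-h_j|\le K\kappa m^2\beta$. ∎

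*Proof of part 2.* Split $[n]$ into two halves, and draw $T\subseteq[n]$ uniformly. Write $\chi_T(x)=\prod_{i\in T}x_i$.

**The circuit.** Let $g_i$ be the parity of those coordinates of $T$ that lie in the same half as $i$ and have index at most $i$. The target is $f=\chi_T=g_{n/2}g_n$. For each $i$ we use three gates: $g_i$, a copy of $f$, and $g_if$. All have fan-in at most two.

**The head.** The classes are triples $(i,a,b)\in[n]\times\{\pm1\}^2$, with logits
$$\tfrac14\ln\tfrac59\cdot a\,g_i+\tfrac14\ln5\cdot b\,f+\tfrac14\ln5\cdot ab\,g_if .$$
The middle term uses the $i$-th copy of $f$. The columns of this head are centered and orthogonal, with norms $\Theta(1)$. Checking the four values of $(ag_i,bf)$ shows that
$$p_{(i,a,b)}(x)=\frac1{4n}\Big(1+\frac{b\,f(x)}3+\frac{ab\,g_i(x)f(x)}3\Big).$$

**The queries.** We have $g_if=\chi_{T_i}$, where $T_i$ agrees with $T$ on an entire half. Thus each of $T$ and $T_i$ takes any given value with probability at most $2^{-n/2}$.

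For a query $\phi$, let $\hat\phi_c$ be the Fourier transform of $\phi(\cdot,c)$. The true expectation of $\phi$ differs from its expectation under independent uniform labels by
$$\frac1{4n}\sum_{c=(i,a,b)}\frac{b\,\hat\phi_c(T)+ab\,\hat\phi_c(T_i)}3 .$$
By Parseval's identity and the triangle inequality in $L^2$, this difference has mean square at most $2^{-n/2}$ over $T$.

Fix the algorithm's randomness, and answer every query as if the labels were independent and uniform. The resulting queries and output do not depend on $T$. By Markov's inequality, these answers are all valid except with probability $Q\zeta^{-2}2^{-n/2}$. For the resulting fixed output, Parseval's identity gives $\mathbb E_T\|\mathbb E_x[\chi_Tq]\|^2\le2^{-n}$. For the exceptional $T$, answer truthfully and bound the squared norm by $1$. ∎

*Proof of part 3.* Let $u_j$ be $\sqrt m$ times the $j$-th column of $A$, and let $B^2=2m\ln(200Km)$. By the Gaussian tail bound, the event $\mathcal E=\{\max_j\|u_j\|_\infty\le B\}$ has probability at least $0.99$.

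**Visibility.** Fix $x$, and let $\bar h=h(x)/\sqrt m$, a unit vector. With $A_c$ the $c$-th row of $A$, put
$$w_c=e^{\langle A_c,\bar h\rangle-1/2},\qquad Z=\frac1K\sum_cw_c,\qquad Y_j=\frac1K\sum_cw_c(A_{cj}-\bar h_j).$$
Then $\langle u_j,p\rangle-h_j=\sqrt m\,Y_j/Z$. Gaussian integration gives
$$\mathbb Ew_c=1,\qquad \mathbb Ew_c^2=e,\qquad \mathbb EY_j=0,\qquad \mathbb EY_j^2=e(1+\bar h_j^2)/K.$$
In particular $\Pr(Z<1/2)\le4e/K$. On $\mathcal E$, the error $|\langle u_j,p\rangle-h_j|$ never exceeds $2B$. Splitting according to whether $Z\ge1/2$,
$$\mathbb E\big[\mathbb 1_{\mathcal E}(\langle u_j,p\rangle-h_j)^2\big]\le\frac{8em+16eB^2}K\le\frac{70B^2}K .$$
Average over $x$, sum over $j$ and apply Markov's inequality. With probability at least $0.98$, every gate is $(B,1,\xi)$-visible with $v_j=\mathbf 1$ and $\xi^2=7000mB^2/K$.

**Learning.** Run the algorithm with $V=1$, $\delta=0.01$, no rejection, and $\tau$ as chosen below. Lemma C.1 and inequality (4) hold for any $\tau\le1$ and do not use rejection. Let $E_t$ be the largest value of $\|\langle u_j,q_t\rangle-h_j\|_{L^2(\mathcal D)}$ over gates of depth at most $t$, with $E_0=0$.

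For such a gate, use the notation of Appendix C.1, but take $P=g(a_1,\dots,a_k)$. The partial derivatives of $g$ on $[-B,B]^k$ are at most $(2B)^k$ in absolute value. With $G=2k(2B)^k$, it follows that
$$\|P-h_j\|_{L^2}\le\tfrac12GE_{t-1}.$$

After padding each product with the constant form $1$, we can write $\langle u_j,w\rangle-P\langle\mathbf 1,w\rangle=\langle\omega,\Psi(x,w)\rangle$ with $\|\omega\|\le C_0$. For this $\omega$, we have $\mu\le\xi+\|P-h_j\|_{L^2}$. Inequality (4) gives
$$E_t\le GE_{t-1}+\xi+\sqrt{6\tau}\,C_0,\qquad\text{so}\qquad E_L\le G^L\big(\xi+\sqrt{6\tau}\,C_0\big).$$

**Parameters.** Let $J=kL+1\le2km$. For $K\ge200m$,
$$B^2\le4m\ln K\le16mJ\,K^{1/(4J)}.$$
Hence $B^J\le(32km^2)^{J/2}K^{1/8}$, and $G^L\xi\le(2m)^{O(L)}K^{-3/8}$. If $C$ is large enough, then $G^L\xi\le\varepsilon/2$ and $G^L\le K$.

Taking $\tau=\varepsilon^2/(24K^2C_0^2)$ now gives $E_L\le\varepsilon$. Since $m$, $L$ and $1/\varepsilon$ are all at most $K$, the running time is $\mathrm{poly}(n,K)$. ∎
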